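# A Short Proof of the Weighted All-Pairs Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted all-pairs reduction solves a cost-sensitive classification problem by holding a tournament among the labels. Beygelzimer, Dani, Hayes, Langford and Zadrozny proved that a binary error rate of $\epsilon$ gives expected cost at most $2\epsilon$ times the expected sum of the costs. We give a shorter proof, in which a single count of defeats replaces their case analysis. We also simplify the accompanying lower bound, and show that no choice of importances improves the constant 2.

## 1 Introduction

In cost-sensitive classification, every label has a cost and the goal is to predict a cheap one. The weighted all-pairs reduction [3] asks a binary classifier to compare each pair of labels, and predicts the label that wins most often. Its guarantee says that an expensive label can win only if the classifier makes important mistakes.

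The difficult step is to show that if the winner lies outside a set of $s$ cheap labels, then that set loses at least $s/2$ matches to outsiders. The proof in [3] selects a rival for the winner from the tournament restricted to the cheap labels, and counts the results that must be reversed for the winner to catch up. Reversing the match between these two changes both scores, so the count can fall just short. The shortfall is repaired by rounding in one case, and by a separate argument when $s$ is odd and the cheap labels are all tied.

This note contains three things.

1. A direct proof of this step, which adds up the defeats of all the cheap labels. It needs no reversals, rounding, parity or cases.
2. A complete derivation of the error bound, for all costs and all ways of breaking ties. One identity gives both the total importance and the importance of the mistakes.
3. A simpler example for the lower bound, which raises $\epsilon/2$ to $\epsilon$. A separate refinement raises it to $(2-o(1))\epsilon$ as the number of labels grows.

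## 2 Prior Work

The reduction and its guarantees are due to Beygelzimer et al. [3, Theorems 1 and 5], whose proof is the simplest earlier one we know. The inequality in our Lemma 1 is that of their Lemma 1, and integrating it over cost thresholds is also their idea. Our contribution to the upper bound is the proof of the inequality and the shorter accounting around it. The step from weighted to unweighted binary classification is the Costing method of Zadrozny, Langford and Abe [7]. Lin [6] studies a related one-versus-one reduction.

Bounding scores by counting the $\binom s2$ matches within a set is the easy direction of Landau's theorem on score sequences [5]. Balcan et al. [2] prove a factor-two bound for the whole ranking obtained by ordering a tournament by wins. Lemma 1 can be viewed as the part of that stronger result which concerns only the top of the ranking.

Lower bounds of 2 are known for *regret* ratios, both for deterministic ranking reductions [1] and for multiclass reductions with many labels [4]. Our Proposition 1 concerns error rates under arbitrary reweightings of the all-pairs vote.

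No result from these papers is assumed below.

## 3 The Model

### 3.1 Basic Definitions

**Definition 1.** A *cost-sensitive problem* with $r\ge2$ labels is a distribution $D$ over pairs $(x,k)\in X\times[0,\infty)^r$. The *expected cost* of a predictor $H:X\to\{1,\dots,r\}$ is $E\,k_{H(x)}$, where $E$ denotes expectation over $D$.

**Normalization.** As in [3], costs are shifted so that $\min_a k_a=0$ in every example. We write $Z=E\sum_a k_a$ and take $0<Z<\infty$. (If $Z=0$, every predictor has cost zero.) Theorem 5 of [3] is stated with the scaling $Z=1$.

### 3.2 The Algorithm

Given a cost vector $k$, define
$$S_t=\{a: k_a\le t\},\qquad v_a=\int_0^{k_a}\frac{dt}{|S_t|}.$$
The normalization makes $S_t$ nonempty for every $t\ge0$. For each pair $a<b$, the reduction creates a binary example with features $(x,a,b)$, label $I(k_a<k_b)$ and importance $|v_a-v_b|$.

A binary classifier $h$ defines a tournament at each $x$. For $a<b$, label $a$ *beats* $b$ if $h(x,a,b)=1$, and otherwise $b$ beats $a$. The prediction $H(x)$ is any label with the most wins or, equivalently, the fewest defeats.

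Let $W(x,k)$ be the total importance of the examples created from $(x,k)$, and let $M(x,k)$ be the total importance of those that $h$ misclassifies. The classifier has *loss rate at most $\epsilon$* if $E\,M\le\epsilon\,E\,W$.

To obtain an unweighted problem, Costing samples the binary examples in proportion to their importances. The *error rate* of $h$ is its probability of error under the resulting distribution.

**Theorem 1** ([3]). *For every cost-sensitive problem and every binary classifier with error rate at most $\epsilon$, the weighted all-pairs predictor satisfies*
$$E\,k_{H(x)}\le 2\epsilon\,E\sum_a k_a .$$

## 4 Reduction from Cost-Sensitive to Binary Classification

### 4.1 Error Limitation

Theorem 1 will follow from the importance weighted statement.

**Theorem 2.**

**Upper bound:** *A classifier with loss rate at most $\epsilon$ gives expected cost at most $2\epsilon Z$.*

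**Lower bound:** *Replace the importances by arbitrary nonnegative numbers $w(x,k,a,b)$. For every $\epsilon\in[0,1]$, there are a problem with $Z=1$ and a classifier with loss rate at most $\epsilon$ for which the expected cost is $\epsilon$.*

For a set $S$ of labels, let $u(S)$ be the number of matches in which a member of $S$ is beaten by a label outside $S$.

**Lemma 1.** *If a label $i$ with the fewest defeats lies outside $S$, then $u(S)\ge|S|/2$.*

*Proof (of Lemma 1).* Let $s=|S|$ and suppose that $u(S)<s/2$. Label $i$ beats at most $u(S)$ members of $S$, so it has more than $s/2$ defeats. But the members of $S$ have
$$\binom s2+u(S)<\frac{s^2}{2}$$
defeats in total, so one of them has fewer than $s/2$, a contradiction. ∎

*Proof (of Theorem 2).* Fix $(x,k)$, let $i=H(x)$, and write $z_+=\max(z,0)$. By the definition of $v$, all labels $a,b$ satisfy
$$(v_b-v_a)_+=\int_0^{k_b}\frac{I(a\in S_t)}{|S_t|}\,dt. \tag{1}$$
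Summing (1) over $a$ gives $k_b$, and then summing over $b$ gives $W=\sum_b k_b$.

A pair of positive importance is misclassified exactly when its costlier label wins. So $M$ is the sum of (1) over the ordered pairs in which $b$ beats $a$. Since $t<k_b$ means $b\notin S_t$,
$$M=\int_0^\infty\frac{u(S_t)}{|S_t|}\,dt\;\ge\;\frac{k_i}{2},$$
where the inequality applies Lemma 1 to each $t<k_i$. Therefore
$$E\,k_{H(x)}\le 2E\,M\le2\epsilon\,E\,W=2\epsilon Z .$$

For the lower bound, take two points $x_0,x_1$, both with costs $k=(0,\dots,0,1)$, named so that $W(x_1,k)\le W(x_0,k)$. Give $x_1$ probability $\epsilon$ and $x_0$ the rest. Let $h$ be right on every pair at $x_0$ and wrong on every pair at $x_1$. Label $r$ then loses all its matches at $x_0$ and wins them all at $x_1$. The expected cost is $\epsilon$, and $E\,M=\epsilon\,W(x_1,k)\le\epsilon\,E\,W$. ∎

*Proof (of Theorem 1).* When examples are sampled in proportion to importance, the probability of drawing a misclassified one is $E\,M/E\,W$. An error rate of at most $\epsilon$ is thus a loss rate of at most $\epsilon$, and Theorem 2 applies. ∎

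This also covers the version with a separate classifier for each pair. If each has error rate at most $\epsilon$ on its own sampled problem, multiplying by the expected importance of the pair and summing gives $E\,M\le\epsilon\,E\,W$.

### 4.2 Optimality of the Importances

The proofs of both theorems are now complete. They leave a factor of two between the upper and lower bounds, which a better tournament at $x_1$ closes asymptotically.

**Proposition 1.** *Let $r\ge4$ and $\epsilon\in[0,1/2]$. For any nonnegative importances and any tie-breaking rule, there are a problem with $Z=1$ and a classifier with loss rate at most $\epsilon$ for which the expected cost is $2\epsilon\,\frac{r-1}{r+3}$.*

*Proof.* Put $n=r-1$ and $q=\frac12+\frac2n=\frac{r+3}{2(r-1)}$. Use the two points above, now giving $x_1$ probability $\epsilon/q\le1$. Keep $h$ correct at $x_0$, and choose its tournament at $x_1$ at random as follows.

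Space the $n$ zero-cost labels evenly around a circle. Each beats those less than half a turn clockwise from it, and matches between opposite labels are decided arbitrarily. Then, with probability $1/2$, reverse all of these results. Either way, each label wins at most $\lfloor n/2\rfloor$ of these matches. Finally, let label $r$ beat a uniformly random set of $\lfloor n/2\rfloor+2\le n$ labels and lose to the rest.

Every other label has at most $\lfloor n/2\rfloor+1$ wins, so $r$ is always the unique winner at $x_1$, and the expected cost is $\epsilon/q$.

A pair of zero-cost labels is misclassified with probability $1/2$, and a pair containing $r$ with probability $(\lfloor n/2\rfloor+2)/n$. Both are at most $q$, so some outcome has $M(x_1,k)\le q\,W(x_1,k)$. Fixing that outcome gives $E\,M\le\epsilon\,W(x_1,k)\le\epsilon\,E\,W$. ∎

## 5 Concluding Remarks

The constant 2 in the weighted all-pairs bound comes from the identity $\binom s2+\frac s2=s\cdot\frac s2$. By Proposition 1, no reweighting gives a smaller constant valid for all $r$.

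The proof of Lemma 1 never uses the fact that scores are integers. It holds unchanged if each match divides one unit of defeat between its two labels, with $u$ and $M$ counting the corresponding fractions. The upper bound therefore extends to predictors that add up pairwise probabilities in place of binary votes, with the loss rate measured by importance weighted absolute error.

## References

1. Nir Ailon and Mehryar Mohri. An efficient reduction of ranking to classification. *COLT*, 2008. arXiv:0710.2889.
2. Maria-Florina Balcan, Nikhil Bansal, Alina Beygelzimer, Don Coppersmith, John Langford and Gregory B. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 72:139–153, 2008.
3. Alina Beygelzimer, Varsha Dani, Tom Hayes, John Langford and Bianca Zadrozny. Error limiting reductions between classification tasks. Conference version in *ICML*, 2005. Statement numbers refer to the longer manuscript of the same title.
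4. Alina Beygelzimer, John Langford and Pradeep Ravikumar. Error-correcting tournaments. arXiv:0902.3176, 2009.
5. H. G. Landau. On dominance relations and the structure of animal societies: III. The condition for a score structure. *Bulletin of Mathematical Biophysics*, 15:143–148, 1953.
6. Hsuan-Tien Lin. Reduction from cost-sensitive multiclass classification to one-versus-one binary classification. *ACML 2014*, PMLR 39:371–386.
7. Bianca Zadrozny, John Langford and Naoki Abe. Cost-sensitive learning by cost-proportionate example weighting. *ICDM*, 2003.
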